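# Maximum Likelihood Estimation of Arbitrary Separable Functionals of Discrete Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiao, Venkat, Han, and Weissman found the worst case squared error of the Maximum Likelihood Estimator (MLE) for the Shannon entropy and the power sums, up to constants that depend on the functional. We determine this risk for every functional $F(P)=\sum_{i=1}^S f_i(p_i)$ with bounded summands, every alphabet size $S$, and every sample size $n$, up to one absolute constant. The summands may differ from each other and need not be smooth, convex, or continuous.

The risk is a sum of two terms built from local moduli of smoothness of the summands. The first is equivalent to the squared worst case bias. The second is a lower bound on the risk of every estimator. The main tool is a strong converse inequality for Bernstein polynomials that holds uniformly over all nonnegative affine weights.

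For the power sums $\sum_i p_i^\alpha$ we obtain closed formulas, valid for all $n$ and $S$, with constants independent of $\alpha$. For fixed $1<\alpha<3/2$ and $S\le n$ the risk is of order $S^{4-2\alpha}/n^2+1/n$, which improves the earlier upper bound by a power of $n$ at intermediate alphabet sizes. For $\alpha\ge2$ it is of order $\min\{1,\alpha/n\}$.

## I. Introduction

Entropies, diversity indices, and divergences from a known reference distribution are all sums over the alphabet:
$$F(P)=\sum_{i=1}^S f_i(p_i). \tag{1}$$
We call such functionals *separable*. The standard examples are the Shannon entropy $H(P)=-\sum_i p_i\ln p_i$ and the power sum $F_\alpha(P)=\sum_i p_i^\alpha$. Given $n$ independent observations from $P$, the usual estimate of $F(P)$ is the MLE $F(P_n)$, where $P_n$ is the empirical distribution. Classical asymptotic theory describes its error when $S$ is fixed and $F$ is smooth. How large is the error when neither holds?

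Antos and Kontoyiannis [2] studied this estimator with concentration inequalities, and Paninski [3] related its bias to Bernstein polynomials. Jiao, Venkat, Han, and Weissman [1] developed these tools into matching upper and lower bounds for $H$ and $F_\alpha$. Their constants depend on $\alpha$, and for $1<\alpha<3/2$ they prove a matching lower bound when $S\gtrsim n$. Their lower bounds on the bias use the signs of higher derivatives of the particular summands. They also observe that their general upper bounds need not be tight.

Other work has mostly concerned better estimators. The minimax rates for $H$ and $F_\alpha$ were found in [4], [5]. Fukuchi and Sakuma [6] extended them to summands whose derivatives diverge like those of $x^\alpha$, and showed that the MLE has risk of order $1/n$ in this class when $3/2\le\alpha\le2$. The MLE has also been analyzed for the $L_1$ distance [7], and its entropy bias for regularly varying distributions [8]. Each of these results treats one functional or a class with prescribed singularities. We know of no earlier two-sided bound on the risk of the MLE for general summands.

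Our main contribution is such a bound for all bounded summands. When $S\ge3$ and all summands equal one function $f$ with $f(0)=f(1)=0$, it reads
$$\sup_P\mathbb E_P\big(F(P_n)-F(P)\big)^2\asymp\left(\sup_x\frac{\omega_{2,n}(f;x)}{x+1/S}\right)^2+\sup_x\frac{\omega_{1,n}(f;x)^2}{x+1/S}.$$
Here $\omega_{1,n}$ and $\omega_{2,n}$ measure how far $f$ is from a constant and from a straight line, on the scale at which $n$ observations resolve a probability $x$. The constants do not depend on $f$, so the functional may change with $n$ and $S$.

The hardest step is the lower bound on the bias. For a single coordinate, it corresponds to the strong converse inequality of Totik [9] and Knoop and Zhou [10], which determines the uniform error of Bernstein approximation. The uniform norm is too coarse on a large alphabet, since at most $\min\{S,1/x\}$ symbols can have probability $x$. We therefore prove a weighted inequality whose constant does not depend on the weight.

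Section II defines the moduli and Section III states the results. Section IV presents the tools. Sections V and VI prove the upper and lower bounds. The lemmas and corollaries are proved in the appendices.

## II. Preliminaries

Let $\mathcal M_S$ be the set of distributions on $\{1,\dots,S\}$, where $2\le S<\infty$. We observe i.i.d. $Z_1,\dots,Z_n\sim P$, with counts $X_1,\dots,X_S$, and put $P_n=(X_1/n,\dots,X_S/n)$. Throughout, $F$ has the form (1) with bounded $f_i:[0,1]\to\mathbb R$. Define
$$R_n(F)=\sup_{P\in\mathcal M_S}\mathbb E_P\big(F(P_n)-F(P)\big)^2,\qquad \mathsf{Bias}_n(F)=\sup_{P\in\mathcal M_S}\big|\mathbb E_PF(P_n)-F(P)\big|.$$
Let $B_{k,n}(x)=\binom nkx^k(1-x)^{n-k}$, and let $B_nf=\sum_kf(k/n)B_{k,n}$ be the Bernstein polynomial of $f$. Then
$$\mathbb E_PF(P_n)-F(P)=\sum_i(B_nf_i-f_i)(p_i). \tag{2}$$

Put $\varphi(x)=\sqrt{x(1-x)}$ and
$$d(x,y)=\big|\arcsin\sqrt x-\arcsin\sqrt y\big|=\left|\int_x^y\frac{dt}{2\varphi(t)}\right|,\qquad I_n(x)=\{y\in[0,1]:d(x,y)\le n^{-1/2}\}.$$
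Write $\rho(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for the Hellinger distance. The substitution $x=\sin^2\theta$ shows that $d(1-x,1-y)=d(x,y)$, and that each of $|x-y|$, $|\sqrt x-\sqrt y|$, and $\rho((x,1-x),(y,1-y))$ is at most $d(x,y)$. Taylor's formula for $\sin^2$ gives
$$|y-x|\le 2\varphi(x)/\sqrt n+1/n\qquad\text{for }y\in I_n(x). \tag{3}$$

The two local moduli are
$$\omega_{1,n}(f;x)=\sup\big\{|f(x)-f(y)|:\ y\in I_n(x),\ y\le x\big\},$$
$$\omega_{2,n}(f;x)=\sup\big\{|tf(y)+(1-t)f(z)-f(x)|:\ y,z\in I_n(x),\ t\in[0,1],\ ty+(1-t)z=x\big\}.$$
They are pointwise relatives of the Ditzian–Totik moduli [18]. Second-order moduli with unequal steps appear in [19].

For bounded nonnegative functions $u_1,\dots,u_S$ on $[0,1]$, let
$$\langle u_i\rangle=\sup\Big\{\sum_iu_i(x_i):\ x_i\ge0,\ \sum_ix_i\le1\Big\}.$$
Our results are stated in terms of
$$b_n=\big\langle\omega_{2,n}(f_i;\cdot)\big\rangle,\qquad v_n=\big\langle\omega_{1,n}(f_i;\cdot)^2\big\rangle. \tag{4}$$

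The representation (1) is not unique. We call it *normalized* if $f_i(0)=0$ for all $i$, $f_S(1)=0$, and, when $S=2$, $f_2\equiv0$. This loses no generality. If $S=2$, first replace $(f_1,f_2)$ by $(f_1(x)+f_2(1-x),0)$. Then subtract $f_i(0)$ from each $f_i$, and finally subtract the common linear function $f_S(1)x$ from every summand. These steps change $F$ on $\mathcal M_S$ by a constant, so they do not change the error of the MLE.

*Notation:* $a\wedge b$ and $a\vee b$ are the minimum and the maximum. Unless a parameter is said to be fixed, the constants in $\lesssim,\gtrsim,\asymp$ are absolute. We have not tried to make them small. A *weight* is a nonnegative affine function on $[0,1]$. Every weight satisfies $B_nw=w$.

## III. Main results

### A. Estimating a separable functional

**Theorem 1 (Upper bounds).** For every $n\ge1$, every $S\ge2$, and every representation (1) with bounded summands,
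$$\mathsf{Bias}_n(F)\lesssim b_n,\qquad R_n(F)\lesssim b_n^2+v_n.$$

**Theorem 2 (Lower bounds).** If in addition the representation is normalized, then
$$\mathsf{Bias}_n(F)\gtrsim b_n,\qquad \inf_{\hat F}\sup_{P\in\mathcal M_S}\mathbb E_P|\hat F-F(P)|\gtrsim\sqrt{v_n},$$
where the infimum is over all estimators based on $n$ observations.

For $S\ge3$, normalization does not change $b_n$, so the first inequality holds for every representation.

**Corollary 1.** For every normalized representation,
$$\mathsf{Bias}_n(F)\asymp b_n,\qquad R_n(F)\asymp b_n^2+v_n.$$
In particular, if $S\ge3$ and $f_1=\dots=f_S=f$ with $f(0)=f(1)=0$, then
$$\sqrt{R_n(F)}\asymp\sup_{0\le x\le1}\frac{\omega_{2,n}(f;x)}{x+1/S}+\sup_{0\le x\le1}\frac{\omega_{1,n}(f;x)}{\sqrt{x+1/S}}, \tag{5}$$
and the first term is equivalent to $\mathsf{Bias}_n(F)$.

By Theorem 2, no estimator avoids the term $v_n$. The MLE is therefore minimax rate-optimal whenever $b_n^2\lesssim v_n$, and it can be suboptimal only through its bias.

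The unequal steps in $\omega_{2,n}$ are needed. A symmetric second difference of $-x\ln x$ centered at $x$ has size at most $x\ln4$. Symmetric differences in (5) would thus predict a bounded entropy bias as $S\to\infty$ with $n$ fixed, which is false.

The characterization also shows how the risk can vary with the sample size.

**Corollary 2.** For every $F$ as above and all $1\le m\le n$,
$$R_n(F)\lesssim R_m(F)\lesssim(n/m)^2R_n(F).$$

### B. Estimating $F_\alpha(P)$ and $H(P)$

Let $T_\alpha=(F_\alpha-1)/(1-\alpha)$ be the Tsallis entropy, with $T_1=H$. Then $R_n(F_\alpha)=(1-\alpha)^2R_n(T_\alpha)$. Put $\ell(t)=\int_1^ts^{-\alpha}ds$.

**Corollary 3.** Let $n\ge1$ and $S\ge2$. Set $\nu=n$ if $\alpha\le1$, and $\nu=n\wedge S$ if $\alpha>1$. With constants independent of $\alpha$,
$$\sqrt{R_n(T_\alpha)}\asymp\nu^{1-\alpha}\,\ell\Big(1+\frac Sn\Big)+\frac{\ell(S)}{\sqrt n}\qquad(0<\alpha\le2), \tag{6}$$
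$$R_n(F_\alpha)\asymp1\wedge\frac\alpha n\qquad(\alpha\ge2). \tag{7}$$

Table I compares these formulas with [1]. The entropy row is essentially known [1], [3], and is recovered as the case $\alpha=1$.

| Functional | Risk in [1], constants depending on $\alpha$ | Risk for all $n,S$, absolute constants |
|---|---|---|
| $H$ | $\frac{S^2}{n^2}+\frac{\ln^2S}{n}$ for $n\ge15S$ | $\ln^2(1+\frac Sn)+\frac{\ln^2S}n$ |
| $F_\alpha$, $0<\alpha<1$ | $\frac{S^2}{n^{2\alpha}}+\frac{S^{2-2\alpha}}n$ for $n\ge S$ | $\big((n+S)^{1-\alpha}-n^{1-\alpha}\big)^2+\frac{(S^{1-\alpha}-1)^2}n$ |
| $F_\alpha$, $1<\alpha<2$ | $n^{2-2\alpha}$ for $\alpha<\frac32$, $S\gtrsim n$; $\ \frac1n$ for $\alpha\ge\frac32$ | $(n\wedge S)^{2-2\alpha}\big(1-(1+\frac Sn)^{1-\alpha}\big)^2+\frac{(1-S^{1-\alpha})^2}n$ |
| $F_\alpha$, $\alpha\ge2$ | between $\frac{C_\alpha}n$ and $\frac{\alpha^2}{4n}+\frac{\alpha^2(\alpha-1)^2}{4n^2}$ | $1\wedge\frac\alpha n$ |

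*Table I. Worst case squared error of the MLE.*

For fixed $1<\alpha<3/2$ and $S\le n$, the risk is of order $S^{4-2\alpha}/n^2+1/n$. The MLE thus has the parametric rate exactly when $S\lesssim n^{1/(4-2\alpha)}$. If $S=n^s$ with $1/(4-2\alpha)\le s<1$, the upper bound of [1, Theorem 1] exceeds the true risk by a power of $n$.

### C. Estimating the distance to a known distribution

As an example with unequal summands, take the squared Hellinger distance $\rho^2(P,Q)=2-2\sum_i\sqrt{p_iq_i}$ to a known $Q$.

**Corollary 4.** Let $S\ge3$ and let $Q\in\mathcal M_S$ satisfy $q_1\ge\dots\ge q_S$. Put $q_i=0$ for $i>S$. Then
$$R_n\big(\rho^2(\cdot,Q)\big)\asymp\frac1n\Big(\sum_{i\le n}\sqrt{q_i}\Big)^2+\sum_{i>n}q_i.$$

## IV. Fundamental ideas of the analysis

### A. Variance

As in [1], [2], we bound fluctuations by the Efron–Stein inequality. We apply it to a smoothed version of $F$.

**Lemma 1** ([20, Theorem 3.1]). Let $\Phi$ be a square integrable function of independent variables $Z_1,\dots,Z_n$. For each $l$, let $\Phi_l$ be a square integrable function of $(Z_j)_{j\ne l}$. Then
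$$\mathsf{Var}\,\Phi\le\sum_l\mathbb E\,\mathsf{Var}\big(\Phi\mid (Z_j)_{j\ne l}\big)\le\sum_l\mathbb E(\Phi-\Phi_l)^2.$$

### B. Bias

The first step replaces a supremum over the simplex by one-dimensional weighted bounds.

**Lemma 2.** Let $A=\langle u_i\rangle$ and $\delta_i=\sup_x(u_i(x)-2Ax)$. Then $\delta_i\ge0$ and $\sum_i\delta_i\le A$. Hence the nondecreasing weights $w_i(x)=2Ax+\delta_i$ satisfy
$$u_i\le w_i\le3A,\qquad\langle w_i\rangle\le3A.$$

These weights depend on $F$, $n$, and $S$. We therefore need approximation bounds that are uniform in the weight.

**Lemma 3.** There is an absolute constant $C$ with the following property. For every bounded $f:[0,1]\to\mathbb R$, every $n\ge1$, and every weight $w$, each statement below implies the other two with $w$ replaced by $Cw$.

- (a) $\omega_{2,n}(f;\cdot)\le w$.
- (b) There is a function $g$ with Lipschitz derivative such that $|f-g|\le w$ everywhere and $\varphi^2|g''|\le nw$ almost everywhere.
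- (c) $|B_nf-f|\le w$.

The implication (c) $\Rightarrow$ (b) is the strong converse inequality. For constant $w$ and continuous $f$ it is due to [9], [10]. Explicit asymptotic constants are given in [13], discrete $L_p$ versions in [14], and Jacobi-weighted versions for Baskakov operators in [15].

Our proof follows the scheme of Ditzian and Ivanov [11], which combines a Bernstein-type and a Voronovskaya-type inequality. It uses a high iterate of $B_n$, as do [10], [12], [13]. The iterates are known to be the transition operators of the Wright–Fisher model [16], and genealogical representations of such models are standard (see [17]). We use the genealogy to bound the Voronovskaya remainder for all weights and all $n$ at once.

### C. Lower bounds

The terms of (2) may have different signs. The next lemma shows that they cannot cancel for every $P$. Its proof uses Hyers' doubling argument [21].

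**Lemma 4.** Let $S\ge3$, and let $g_1,\dots,g_S$ be bounded with $g_i(0)=0$. If $|\sum_ig_i(p_i)|\le\varepsilon$ for all $P\in\mathcal M_S$, then $\max_i\sup_x|g_i(x)|\le6\varepsilon$ and $\langle|g_i|\rangle\le20\varepsilon$.

For the term $v_n$ we use Le Cam's two-point method, in the form of a Hellinger modulus of continuity as in Donoho and Liu [22].

**Lemma 5.** Suppose an estimator satisfies $\mathbb E_P|\hat F-F(P)|\le r$ for all $P\in\mathcal M_S$. Then for all $P,Q\in\mathcal M_S$,
$$|F(P)-F(Q)|\lesssim r\big(1+\sqrt n\,\rho(P,Q)\big).$$

## V. Proofs of the upper bounds

Lemma 2 gives nondecreasing weights $w_i$ and $\tilde w_i$ such that
$$\omega_{2,n}(f_i;\cdot)\le w_i\le3b_n,\quad\langle w_i\rangle\le3b_n,\qquad\omega_{1,n}(f_i;\cdot)^2\le\tilde w_i,\quad\langle\tilde w_i\rangle\le3v_n. \tag{8}$$

### A. Bounding the bias

Lemma 3 gives $|B_nf_i-f_i|\lesssim w_i$. By (2) and (8), $\mathsf{Bias}_n(F)\lesssim b_n$.

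### B. Bounding the variance

Lemma 3 also gives functions $g_i$ with $|f_i-g_i|\lesssim w_i$ and $\varphi^2|g_i''|\lesssim nw_i$. The functional $G(P)=\sum_ig_i(p_i)$ satisfies $|F-G|\lesssim b_n$ on $\mathcal M_S$. It therefore suffices to prove $\mathsf{Var}\,G(P_n)\lesssim b_n^2+v_n$.

Put $\Delta_i(k)=g_i(\frac{k+1}n)-g_i(\frac kn)$, and let $Y_i\sim\mathsf B(n-1,p_i)$. Apply Lemma 1 to $\Phi=\sum_{i:p_i\le1/2}g_i(X_i/n)$, with $\Phi_l$ obtained by removing $Z_l$ from the counts. This gives
$$\mathsf{Var}\,\Phi\le\sum_{i:p_i\le1/2}np_i\,\mathbb E\Delta_i(Y_i)^2.$$
At most one index has $p_i>1/2$. For that index, the first inequality of Lemma 1 gives $\mathsf{Var}\,g_i(X_i/n)\le n\varphi^2(p_i)\mathbb E\Delta_i(Y_i)^2$. Hence
$$\mathsf{Var}\,G(P_n)\le4\sum_in\varphi^2(p_i)\,\mathbb E\Delta_i(Y_i)^2. \tag{9}$$

We claim that at the points $x_k=\frac{k+1}{n+1}$, $0\le k<n$,
$$(n+1)\varphi^2(x_k)\Delta_i(k)^2\lesssim\tilde w_i(x_k)+b_nw_i(x_k). \tag{10}$$
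Write $x=x_k$. Then $x\in[\frac kn,\frac{k+1}n]$ and $n\varphi^2(x)\ge1/4$. The Taylor bound of Lemma 7 (Appendix A) gives $|\Delta_i(k)-g_i'(x)/n|\lesssim w_i(x)/(n\varphi^2(x))$. Therefore
$$\sqrt n\,\varphi(x)|\Delta_i(k)|\lesssim\frac{\varphi(x)|g_i'(x)|}{\sqrt n}+w_i(x).$$

Let $y=x-\varphi(x)/(4\sqrt n)$. Then $x-y\le\varphi^2(x)/2\le x/2$. So $\varphi^2\ge\varphi^2(x)/2$ on $[y,x]$, and the integral formula for $d$ shows that $y\in I_n(x)$. Using Lemma 7 again, together with $w_i(y)\le w_i(x)$, we obtain
$$\frac{\varphi(x)|g_i'(x)|}{\sqrt n}\lesssim|g_i(x)-g_i(y)|+w_i(x)\lesssim\omega_{1,n}(f_i;x)+w_i(x).$$
Squaring and using (8) proves (10).

Finally, we have the identity
$$n\varphi^2(p)B_{k,n-1}(p)=(n+1)\varphi^2(x_k)B_{k+1,n+1}(p).$$
With (10), it gives
$$n\varphi^2(p_i)\,\mathbb E\Delta_i(Y_i)^2\lesssim B_{n+1}(\tilde w_i+b_nw_i)(p_i)=\tilde w_i(p_i)+b_nw_i(p_i).$$
Summing over $i$ in (9) completes the proof of Theorem 1. ∎

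## VI. Proofs of the lower bounds

### A. Lower bound on the bias

The functions $E_i=B_nf_i-f_i$ are bounded and vanish at $0$. For $S\ge3$, (2) and Lemma 4 give $\langle|E_i|\rangle\le20\,\mathsf{Bias}_n(F)$. For $S=2$ the same bound is immediate, because $E_2\equiv0$.

By Lemma 2 there are weights $w_i\ge|E_i|$ with $\langle w_i\rangle\le60\,\mathsf{Bias}_n(F)$. Lemma 3 gives $\omega_{2,n}(f_i;\cdot)\lesssim w_i$. Hence $b_n\lesssim\mathsf{Bias}_n(F)$.

### B. Lower bound for all estimators

Let $\hat F$ be an estimator with $r=\sup_P\mathbb E_P|\hat F-F(P)|<\infty$. We show that $v_n\lesssim r^2$.

*Step 1: one coordinate.* We claim that for all $i$ and all $x,y\in[0,1]$,
$$|f_i(x)-f_i(y)|\lesssim r\big(1+\sqrt n\,d(x,y)\big). \tag{11}$$
For $S=2$ this is Lemma 5, since $f_1(x)=F(x,1-x)$ and $f_2\equiv0$. Let $S\ge3$. By normalization, $F$ vanishes at the point mass on symbol $S$. Lemma 5 gives $\sup|F|\lesssim r\sqrt n$, and Lemma 4 then gives $\sup|f_j|\lesssim r\sqrt n$ for all $j$.

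Suppose first that $y<x\le1/2$. Put $h=x-y$ and $K=\lfloor1/(2h)\rfloor$, so that $1/K\le4h\le4d(x,y)$. Choose $j,k$ so that $i,j,k$ are distinct. For $0\le l<K$, define two distributions on the symbols $(i,j,k)$:
$$P^{(l)}=(x,\ lh,\ 1-x-lh),\qquad Q^{(l)}=(y,\ (l+1)h,\ 1-x-lh).$$
They satisfy $\rho(P^{(l)},Q^{(l)})\le d(x,y)+\sqrt{(l+1)h}-\sqrt{lh}$, and
$$\sum_{l<K}\big(F(P^{(l)})-F(Q^{(l)})\big)=K\big(f_i(x)-f_i(y)\big)-f_j(Kh).$$
Lemma 5 now yields $K|f_i(x)-f_i(y)|\lesssim r\big(K+K\sqrt n\,d(x,y)+\sqrt n\big)$. Dividing by $K$ proves (11) in this case.

If $x,y\ge1/2$, apply Lemma 5 to $(x,1-x)$ and $(y,1-y)$ on the symbols $(i,j)$, and use the first case for $f_j(1-x)-f_j(1-y)$. If $1/2$ lies between $x$ and $y$, split the interval there.

*Step 2: many coordinates.* Let $x_i\ge0$ with $\sum_ix_i\le1$. Choose $y_i\in I_n(x_i)$ with $y_i\le x_i$, and put $D_i=|f_i(x_i)-f_i(y_i)|$. We must show that $\sum_iD_i^2\lesssim r^2$.

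By (11), each $D_i\lesssim r$. We may thus discard the index $S$, the index with $x_i>1/2$ if there is one, and all indices with $D_i=0$. By Lemma 6, the remaining indices split into at most five groups, in each of which the $x_i$ sum to at most $1/2$. Fix a group $\Gamma$ and put $D^2=\sum_{i\in\Gamma}D_i^2$.

For $i\in\Gamma$, cut $[y_i,x_i]$ into $k_i=\lceil D/D_i\rceil\le2D/D_i$ pieces of equal $d$-length. On one of these pieces $f_i$ changes by at least $D_i/k_i$ in absolute value. Label its endpoints $a_i,a_i'$ so that
$$f_i(a_i)-f_i(a_i')\ge\frac{D_i^2}{2D},\qquad d(a_i,a_i')\le\frac{D_i}{D\sqrt n}.$$
Let $P$ put mass $a_i$ on each $i\in\Gamma$ and its remaining mass on symbol $S$. Define $Q$ in the same way from the $a_i'$.

We have $\sum_{i\in\Gamma}(\sqrt{a_i}-\sqrt{a_i'})^2\le1/n$. The totals $s=\sum_\Gamma a_i$ and $s'=\sum_\Gamma a_i'$ are at most $1/2$, and the triangle inequality in $\ell_2$ gives $|\sqrt s-\sqrt{s'}|\le n^{-1/2}$. Since $\arcsin$ is $\sqrt2$-Lipschitz on $[0,2^{-1/2}]$,
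$$d(p_S,q_S)=d(s,s')\le\sqrt{2/n},\qquad\rho(P,Q)\le\sqrt{3/n}.$$
By Lemma 5 and (11),
$$\frac D2\le\sum_{i\in\Gamma}\big(f_i(a_i)-f_i(a_i')\big)\le|F(P)-F(Q)|+|f_S(p_S)-f_S(q_S)|\lesssim r.$$
Squaring and summing over the groups completes the proof of Theorem 2. ∎

## Appendix A. Auxiliary lemmas

In this appendix $w$ is a weight.

**Lemma 6.** Finitely many numbers in $[0,c]$ with sum $t$ can be split into at most $2t/c+1$ groups, each with sum at most $c$.

**Lemma 7.** For $0<x<1$ and $0\le y\le1$,
$$\int_x^y(y-t)\frac{w(t)}{\varphi^2(t)}\,dt\le\frac{w(x)(y-x)^2}{\varphi^2(x)}.$$
Consequently, if $g'$ is Lipschitz and $\varphi^2|g''|\le nw$ almost everywhere, then
$$|g(y)-g(x)-g'(x)(y-x)|\le\frac{n\,w(x)(y-x)^2}{\varphi^2(x)}.$$

**Lemma 8.** If $|u|\le w$, then $\varphi^2|(B_nu)''|\le8nw$.

**Lemma 9.** Let $g\in C^2[0,1]$ satisfy $\varphi^2|g''|\le nw$, and let $g_m=B_n^mg$ with $m\ge1$. Then
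$$\Big|B_ng_m-g_m-\frac{\varphi^2g_m''}{2n}\Big|\le18\,m^{-1/4}\,w.$$

## Appendix B. Proofs of main lemmas and corollaries

### A. Proof of Lemma 2

We have $\delta_i\ge u_i(0)\ge0$. Let $x\in[0,1]^S$ be arbitrary and put $t=\sum_ix_i$. Lemma 6 with $c=1$ gives $\sum_iu_i(x_i)\le(2t+1)A$, that is,
$$\sum_i\big(u_i(x_i)-2Ax_i\big)\le A.$$
Taking the supremum in each coordinate gives $\sum_i\delta_i\le A$. ∎

### B. Proof of Lemma 3

*(a) $\Rightarrow$ (b).* Let $J=\lceil\pi\sqrt n/2\rceil\le3\sqrt n$ and $\eta=\pi/(2J)\le n^{-1/2}$. Let $L$ be the piecewise linear interpolant of $f$ at the knots $t_j=\sin^2(j\eta)$, $0\le j\le J$. By (a), $|f-L|\le w$.

For $0<j<J$, let $h_j$ be the distance from $t_j$ to the nearest other knot, and let $c_j$ be the jump of $L'$ at $t_j$. Statement (a) at $t_j$, with $y=t_{j-1}$ and $z=t_{j+1}$, gives $|c_j|\le2w(t_j)/h_j$. By concavity of the sine on $[0,\pi]$,
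$$|t_{j\pm1}-t_j|=\sin\eta\,\sin(2j\eta\pm\eta)\ge\frac1J\cdot\frac{\sin2j\eta}2=\frac{\varphi(t_j)}J.$$

The intervals $|x-t_j|\le h_j/2$ have disjoint interiors. On each of them, replace $L$ by the quadratic with the same values and slopes at both ends, and call the resulting function $g$. On the $j$th interval,
$$|g-L|\le|c_j|h_j/8\le w(t_j)/4,\qquad|g''|=|c_j|/h_j\le18n\,w(t_j)/\varphi^2(t_j).$$
Since $t_j\pm h_j\in[0,1]$, we also have $w\ge w(t_j)/2$ and $\varphi^2\le\frac32\varphi^2(t_j)$ there. Thus $|f-g|\le\frac32w$ and $\varphi^2|g''|\le54nw$.

*(b) $\Rightarrow$ (a) and (c).* The left sides of (a) and (c) vanish at $0$ and $1$, so let $0<x<1$. If $Y$ takes finitely many values in $[0,1]$ and has mean $x$, then $\mathbb Ew(Y)=w(x)$, and Lemma 7 gives
$$|\mathbb Ef(Y)-f(x)|\le\Big(2+\frac{n\,\mathsf{Var}\,Y}{\varphi^2(x)}\Big)w(x).$$
Taking $nY\sim\mathsf B(n,x)$ proves (c).

For (a), let $Y$ take two values $y\le x\le z$ in $I_n(x)$, so that $\mathsf{Var}\,Y=(x-y)(z-x)$. If $n\varphi^2(x)\ge1$, both factors are at most $3\varphi(x)/\sqrt n$ by (3). Otherwise both are at most $3/n$, and one of them is at most $x\wedge(1-x)\le2\varphi^2(x)$. In either case $\mathsf{Var}\,Y\le9\varphi^2(x)/n$.

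*(c) $\Rightarrow$ (b).* We take $g=B_nf$, so $|f-g|\le w$. We may assume that $w>0$ on $[0,1]$, by replacing $w$ with $w+\varepsilon$ and letting $\varepsilon\to0$. As $g$ is a polynomial,
$$M=\sup_x\frac{\varphi^2(x)|g''(x)|}{n\,w(x)}$$
is finite. We show that $M$ is at most an absolute constant.

Let $g_m=B_n^mg$. Since $B_n$ is positive and fixes $w$, we have $|B_n^{k+1}f-B_n^kf|\le w$ for all $k\ge0$. In particular,
$$|B_ng_m-g_m|\le w,\qquad|B_n^mf-f|\le mw.$$
Because $g_m-g=B_n(B_n^mf-f)$, Lemma 8 gives $\varphi^2|g_m''-g''|\le8mnw$. Lemma 9, applied with the weight $Mw$, gives $\varphi^2|g_m''|\le(2+36m^{-1/4}M)nw$. Hence
$$M\le8m+2+36m^{-1/4}M.$$
With $m=72^4$ we conclude that $M\le16m+4$. ∎

### C. Proof of Lemma 4

Let $M=\max_i\sup_x|g_i(x)|$. Take distinct symbols $i,j,k$ and $x\le1/2$. On these symbols, compare $(x,x,1-2x)$ with $(2x,0,1-2x)$, and compare $(x,0,1-x)$ with $(0,x,1-x)$. This gives
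$$|g_i(x)+g_j(x)-g_i(2x)|\le2\varepsilon,\qquad|g_i(x)-g_j(x)|\le2\varepsilon.$$
Hence $|g_i(x)|\le M/2+2\varepsilon$. For $x>1/2$ we get $|g_i(x)|\le\varepsilon+|g_j(1-x)|\le M/2+3\varepsilon$. So $M\le6\varepsilon$.

Now let $x_i\ge0$ with $\sum_ix_i\le1$, and let $\Gamma\subseteq\{2,\dots,S\}$. Put mass $x_i$ on each $i\in\Gamma$ and the rest on symbol $1$. This shows that $|\sum_{i\in\Gamma}g_i(x_i)|\le7\varepsilon$. Apply this to the positive terms and to the negative terms, and add $|g_1(x_1)|\le6\varepsilon$. ∎

### D. Proof of Lemma 5

We use the standard inequality [23, Section 2.4]
$$\|P^{\otimes k}-Q^{\otimes k}\|_1\le2\sqrt k\,\rho(P,Q). \tag{12}$$
If $\rho(P,Q)\le1/(2\sqrt n)$, the measure $P^{\otimes n}\wedge Q^{\otimes n}$ has mass at least $1/2$. Integrating $|F(P)-F(Q)|\le|\hat F-F(P)|+|\hat F-F(Q)|$ against it gives $|F(P)-F(Q)|\le4r$.

In general, the shorter great circle arc from $\sqrt P$ to $\sqrt Q$ lies in the nonnegative orthant and has length at most $\frac\pi2\rho(P,Q)$. Cut it into $\lceil\pi\sqrt n\,\rho(P,Q)\rceil$ equal arcs and apply the preceding bound to each. ∎

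### E. Proofs of Corollaries 1 and 2

The first part of Corollary 1 combines Theorems 1 and 2. If $u_1=\dots=u_S=u$, the $\delta_i$ in Lemma 2 are equal, so each is at most $A/S$. Since also $\sum_i(x_i+1/S)\le2$ whenever $\sum_ix_i\le1$,
$$\tfrac12\langle u_i\rangle\le\sup_x\frac{u(x)}{x+1/S}\le2\langle u_i\rangle. \tag{13}$$
This proves (5).

For Corollary 2, take a normalized representation. The first inequality follows from $I_n(x)\subseteq I_m(x)$. For the second, use the weights in (8). Statement (b) of Lemma 3 for $(n,w)$ implies statement (b) for $(m,nw/m)$, so $b_m\lesssim(n/m)b_n$. An interval $[y,x]$ with $y\in I_m(x)$ splits into $\lceil\sqrt{n/m}\,\rceil$ pieces of $d$-length at most $n^{-1/2}$. As $\tilde w_i$ is nondecreasing, $\omega_{1,m}(f_i;x)^2\le4(n/m)\tilde w_i(x)$. Hence $v_m\lesssim(n/m)v_n$. ∎

### F. Proof of Corollary 3

Let $0<\alpha\le2$, and write $\beta=\nu^{1-\alpha}\ell(1+S/n)$. The summand of $T_\alpha$ is $f(x)=x\ell(1/x)$, with $f(0)=f(1)=0$. It is concave on $[0,\infty)$, since $f''(x)=-\alpha x^{\alpha-2}$.

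The function $t\mapsto\ell(1+t)$ is increasing and concave, vanishes at $0$, and is comparable to $t$ on $[0,8]$. Hence $\ell(1+ct)\asymp\ell(1+t)$ for any absolute $c>0$, and $x\mapsto x\ell(1+c/x)$ is nondecreasing for every $c>0$. We also use
$$\ell(st)=\ell(s)+s^{1-\alpha}\ell(t),\qquad\ell(2)\ge1/2. \tag{14}$$
By (14), the height of $f(x)$ above the chord over $[0,z]$ is
$$f(x)-\frac xzf(z)=x\,z^{\alpha-1}\ell(z/x),\qquad0<x\le z. \tag{15}$$

*Upper bound on $b_n$.* If $x\le4/n$, then $I_n(x)\subseteq[0,9/n]$. Concavity and (15) with $z=x+9/n$ give
$$\frac{\omega_{2,n}(f;x)}{x+1/S}\lesssim n^{1-\alpha}\,\frac{x\,\ell(1+\frac1{nx})}{x+1/S}\le n^{1-\alpha}\ell(1+S/n)\le\beta.$$
The middle step follows from monotonicity, applied separately for $x\le1/S$ and $x\ge1/S$.

If $x\ge4/n$, every $y\in I_n(x)$ satisfies $y\ge x/4$ and $|y-x|\le3\sqrt{x/n}$. Taylor's formula gives $\omega_{2,n}(f;x)\lesssim x^{\alpha-1}/n$. Since $x+1/S\ge x\vee(n\wedge S)^{-1}$,
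$$\frac{x^{\alpha-1}}{n(x+1/S)}\le\nu^{1-\alpha}\,\frac{n\wedge S}n\lesssim\beta.$$
By (13), $b_n\lesssim\beta$.

*Upper bound on $v_n$.* By (14), $|f'(t)|=|\ell(1/t)-t^{\alpha-1}|\le2\ell(2/t)$ on $(0,1]$. Use this when $x\ge4/n$. When $x\le4/n$, use $0\le f(y)\le x\ell(1+1/x)$ for $y\le x$. Together these give
$$V(x):=\frac{\omega_{1,n}(f;x)}{\sqrt{x+1/S}}\lesssim\frac{(x\wedge\sqrt{x/n})\,\ell(1+1/x)}{\sqrt{x+1/S}}.$$
For $x\ge1/S$ this is $\lesssim\ell(S)/\sqrt n$. For $x<1/S$ we have $\ell(1+1/x)\lesssim\ell(1/x)$, and there are two cases.

- If $\alpha\ge1/2$, then $\ell(t)\le2\sqrt t$. By (14), $S^{1-\alpha}\lesssim\ell(S)$ and $\ell(1/x)=\ell(S)+S^{1-\alpha}\ell(\frac1{Sx})\lesssim\ell(S)/\sqrt{Sx}$. Hence $V(x)\lesssim\ell(S)/\sqrt n$.
- If $\alpha<1/2$, then $\ell(1/x)\le2x^{\alpha-1}$. Hence $V(x)\lesssim\sqrt S\,(n\vee S)^{-\alpha}\lesssim\int_n^{n+S}s^{-\alpha}ds=\beta$.

Theorem 1 and (13) now give the upper bound in (6).

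*Lower bound.* We have $\mathsf{Bias}_n(T_\alpha)\gtrsim\omega_{2,n}(f;x)/(x+1/S)$ for every $x$. For $S\ge3$ this is Corollary 1. For $S=2$, both terms of (2) are nonpositive by concavity. So $\mathsf{Bias}_n(T_\alpha)\ge\sup|B_nf-f|$, and Lemma 3 with a constant weight applies.

Take $x=\frac1S\wedge\frac1{8n}$ and $z=\frac1{4n}$. Then $[0,z]\subseteq I_n(x)$, and (15) gives
$$\mathsf{Bias}_n(T_\alpha)\gtrsim Sx\,n^{1-\alpha}\ell\big(1+\tfrac1{nx}\big)\asymp n^{1-\alpha}\ell(1+S/n).$$
The right side equals $\beta$ unless $\alpha>1$ and $S<n$. In that case take $x=1/S$ and $h=\frac12\sqrt{x/n}\le x/2$. On $[x-h,x+h]$ we have $\varphi^2\ge x/8$, so $x\pm h\in I_n(x)$. Also $|f''|\gtrsim x^{\alpha-2}$ there. Hence
$$\mathsf{Bias}_n(T_\alpha)\gtrsim Sx^{\alpha-2}h^2\asymp S^{2-\alpha}/n\asymp\beta.$$

Finally, $T_\alpha$ equals $\ell(S)$ at the uniform distribution and $0$ at a point mass. Lemma 5 gives $\sqrt{R_n(T_\alpha)}\gtrsim\ell(S)/\sqrt n$. This proves (6).

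*The case $\alpha\ge2$.* Since $0\le F_\alpha\le1$, we have $R_n(F_\alpha)\le1$. Take $f(x)=x^\alpha$. The inequality $cx^{c-1}(1-x)\le1$, valid for $c\ge1$, gives
$$\varphi^2f''\le\alpha x,\qquad(2\varphi f')^2\le4\alpha x.$$
The first bound and Lemma 3, with $g=f$ and $w(x)=\alpha x/n$, give $b_n\lesssim\alpha/n$. The second bound and the integral formula for $d$ give $\omega_{1,n}(f;x)^2\le4\alpha x/n$, so $v_n\le4\alpha/n$. Theorem 1 yields the upper bound in (7).

For the lower bound, take $P=(1,0,\dots,0)$ and $Q=(1-1/\alpha,1/\alpha,0,\dots,0)$. Then $\rho^2(P,Q)\le2/\alpha$ and $F_\alpha(P)-F_\alpha(Q)\ge1-e^{-1}-\frac14$. Lemma 5 gives $1\lesssim\sqrt{R_n(F_\alpha)}\,(1+\sqrt{n/\alpha})$. ∎

### G. Proof of Corollary 4

It suffices to treat $f_i(x)=\sqrt{q_ix}$. Put $A=n^{-1/2}\sum_{i\le n}\sqrt{q_i}$ and $B=(\sum_{i>n}q_i)^{1/2}$, and note that $A^2+B^2\ge1/n$.

Since $|\sqrt x-\sqrt y|\le d(x,y)$ and $f_i$ is concave and nonnegative,
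$$\omega_{1,n}(f_i;x)\le\sqrt{q_i/n},\qquad\omega_{2,n}(f_i;x)\le\sqrt{q_i}\,\big(\sqrt x\wedge n^{-1/2}\big).$$
So $v_n\le1/n$, and $b_n\le A+B$ by the Cauchy–Schwarz inequality. Theorem 1 gives the upper bound.

For $x\le1/(8n)$, the chord over $[0,2x]$ gives $\omega_{2,n}(f_i;x)\ge(1-2^{-1/2})\sqrt{q_ix}$. Taking $x_i=1/(8n)$ for $i\le n\wedge S$, and $x_i=0$ otherwise, shows that $b_n\gtrsim A$. If $B>A$, then $q_i\le q_n\le A^2/n\le B^2/n$ for $i>n$. We may then take $x_i=q_i/(8B^2)$ for $i>n$, and $x_i=0$ otherwise, which shows that $b_n\gtrsim B$. The bias bound of Theorem 2 finishes the proof. ∎

## Appendix C. Proofs of auxiliary lemmas

### A. Proof of Lemma 6

Start with singletons, and merge two groups whenever their total is at most $c$. When no merge is possible, all groups but at most one have sum greater than $c/2$. ∎

### B. Proof of Lemma 7

We have
$$\frac{w(t)}{\varphi^2(t)}=\frac{w(0)}t+\frac{w(1)}{1-t}. \tag{16}$$
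The inequality $\ln s\le s-1$ gives
$$\int_x^y\frac{y-t}t\,dt=y\ln\frac yx-(y-x)\le\frac{(y-x)^2}x.$$
The second term of (16) is handled by the reflection $t\mapsto1-t$. The bound for $g$ follows from Taylor's formula with integral remainder. ∎

### C. Proof of Lemma 8

By linearity in $w$ and by reflection, it suffices to prove $\varphi^2(x)\sum_k\frac kn|B_{k,n}''(x)|\le8nx$. Direct differentiation gives
$$\varphi^2B_{k,m}'=(k-mx)B_{k,m},\qquad\varphi^4B_{k,m}''=\big[(k-mx)^2-m\varphi^2-(1-2x)(k-mx)\big]B_{k,m}.$$
For $Y\sim\mathsf B(m,x)$, the triangle inequality gives $\mathbb E|Y-mx|\le2m\varphi^2(x)$. Hence $\sum_k|B_{k,m}'|\le2m$ and $\varphi^2\sum_k|B_{k,m}''|\le4m$. Differentiating $\frac knB_{k,n}=xB_{k-1,n-1}$ twice, we obtain
$$\varphi^2\sum_k\frac kn|B_{k,n}''|\le4nx+4n\varphi^2\le8nx.\qquad∎$$

### D. Proof of Lemma 9

The left side vanishes if $n=1$ or $x\in\{0,1\}$. Assume that $n\ge2$ and $0<x<1$.

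*Step 1: the genealogy.* Consider $m$ generations of $n$ individuals each. The individuals of generation $1$ have i.i.d. Bernoulli$(x)$ types $\xi_1,\dots,\xi_n$. Every later individual chooses a parent uniformly and independently from the preceding generation, and copies its type. Given that a generation has a fraction $y$ of ones, the number of ones in the next generation is $\mathsf B(n,y)$.

Let $A_j$ be the fraction of generation $m$ descended from individual $j$ of generation $1$. Then, for every function $u$,
$$B_n^mu(x)=\mathbb E\,u\Big(\sum_jA_j\xi_j\Big). \tag{17}$$
The probability vector $A$ is independent of $\xi$, and its law does not depend on $x$.

Let $N_r$ be the number of ancestors of generation $m$ in generation $m+1-r$. Thus $N_1=n$, and $N:=N_m$ is the number of nonzero $A_j$. Since $(1-1/n)^{n-1}\ge e^{-1}$,
$$\mathbb E\Big[\frac{N_{r+1}-1}{n-1}\,\Big|\,N_r\Big]=1-\Big(1-\frac1n\Big)^{N_r-1}\le1-\exp\Big(-\frac{N_r-1}{n-1}\Big).$$
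By Jensen's inequality, $s_r=\mathbb E(N_r-1)/(n-1)$ satisfies $s_{r+1}\le1-e^{-s_r}\le2s_r/(2+s_r)$. Since $s_1=1$, induction gives $s_r\le2/(r+1)$. Hence
$$\mathbb E(N-1)\le2n/m. \tag{18}$$

*Step 2: the second derivative.* If the $\xi_j$ had separate parameters, the right side of (17) would be affine in each of them. Its second derivative in $x$ is therefore the sum of the mixed partial derivatives, each of which is the expectation of a double difference of $u$. For $u\in C^2[0,1]$ this gives
$$(B_n^mu)''(x)=\mathbb E\sum_{i\ne j}A_iA_j\,u''\Big(A_iU+A_jU'+\sum_{l\ne i,j}A_l\xi_l\Big)=:\int u''\,d\mu_x, \tag{19}$$
where $U,U'$ are independent uniform variables on $[0,1]$, independent of $(A,\xi)$. The positive measure $\mu_x$ defined by (19) is carried by $(0,1)$ and has mass at most $1$. The reflection $y\mapsto1-y$ maps it to $\mu_{1-x}$.

Take $u(y)=e^{-\theta y}$ with $\theta>0$, and put $\gamma_j=1-e^{-\theta A_j}\in[0,1]$. By (17), $B_n^mu(x)=\mathbb E\prod_j(1-x\gamma_j)$. Thus
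$$x^2\theta^2\int e^{-\theta y}\,\mu_x(dy)=\mathbb E\sum_{i\ne j}(x\gamma_i)(x\gamma_j)\prod_{l\ne i,j}(1-x\gamma_l)\le2.$$
Indeed, the sum is twice the probability of exactly two successes in independent trials with success probabilities $x\gamma_j$. Choosing $\theta=1/s$ gives
$$\mu_x([0,s])\le2e\,s^2/x^2\qquad(s>0). \tag{20}$$

*Step 3: dependence on $x$.* For $t\in[0,1]$ put
$$\psi(t)=2|t-x|\wedge\frac{(t-x)^2}{\varphi^2(x)}.$$
We have $(\sqrt t-\sqrt x)^2\le|t-x|\wedge\frac{(t-x)^2}x$, and likewise for $1-t$ and $1-x$. So $\psi(t)$ bounds the squared Hellinger distance between Bernoulli$(t)$ and Bernoulli$(x)$.

Let $0<t<1$, and let $\tau$ be the total mass of $|\mu_t-\mu_x|$. Given $A$, each nonzero term of (19) depends on $x$ only through the law of $N-2$ of the variables $\xi_l$. By (12) and (18),
$$\tau\le2\sqrt{\psi(t)}\;\mathbb E\sqrt{N-1}\le\big(8n\psi(t)/m\big)^{1/2}.$$
Put $c=2e(x^{-2}+t^{-2})$. By (20),
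$$\int\frac{|\mu_t-\mu_x|(dy)}y=\int_0^\infty|\mu_t-\mu_x|([0,s])\,\frac{ds}{s^2}\le\int_0^\infty(\tau\wedge cs^2)\,\frac{ds}{s^2}=2\sqrt{c\tau}\le5\sqrt\tau\Big(\frac1x+\frac1t\Big).$$
The reflected bound holds for $1/(1-y)$. Combining these bounds with (16), (19), and the hypothesis on $g''$, we get
$$|g_m''(t)-g_m''(x)|\le5n\Big(\frac{8n\psi(t)}m\Big)^{1/4}\Big(\frac{w(x)}{\varphi^2(x)}+\frac{w(t)}{\varphi^2(t)}\Big). \tag{21}$$

*Step 4: the remainder.* Let $nY\sim\mathsf B(n,x)$. By Taylor's formula, the quantity to be bounded is the absolute value of
$$\mathcal R=\mathbb E\int_x^Y(Y-t)\big(g_m''(t)-g_m''(x)\big)\,dt.$$
Let $\tilde{\mathbb E}$ denote expectation under the probability measure with density $n(Y-x)^2/\varphi^2(x)$ with respect to the law of $Y$. Since $\psi(t)\le\psi(Y)$ for $t$ between $x$ and $Y$, (21), Lemma 7, and Jensen's inequality give
$$|\mathcal R|\le\frac{15}2\,w(x)\Big(\frac{8n\,\tilde{\mathbb E}\psi(Y)}m\Big)^{1/4}.$$
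The binomial moment $\mathbb E(Y-x)^4=3\varphi^4/n^2+\varphi^2(1-6\varphi^2)/n^3$ shows that
$$\tilde{\mathbb E}(Y-x)^2\le3\varphi^2(x)/n+1/n^2.$$
If $n\varphi^2(x)\ge1$, the second term in the definition of $\psi$ gives $n\tilde{\mathbb E}\psi(Y)\le4$. Otherwise the first term and the Cauchy–Schwarz inequality give the same bound. Since $\frac{15}2\cdot32^{1/4}<18$, the lemma follows. ∎

## References

[1] J. Jiao, K. Venkat, Y. Han, and T. Weissman, "Maximum likelihood estimation of functionals of discrete distributions," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[2] A. Antos and I. Kontoyiannis, "Convergence properties of functional estimates for discrete distributions," *Random Structures Algorithms*, vol. 19, 2001.

[3] L. Paninski, "Estimation of entropy and mutual information," *Neural Comput.*, vol. 15, 2003.

[4] J. Jiao, K. Venkat, Y. Han, and T. Weissman, "Minimax estimation of functionals of discrete distributions," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

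[5] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[6] K. Fukuchi and J. Sakuma, "Minimax optimal additive functional estimation with discrete distribution," arXiv:1812.00001.

[7] J. Jiao, Y. Han, and T. Weissman, "Minimax estimation of the $L_1$ distance," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[8] T. Hashino and K. Tsukuda, "Asymptotic bias of the plug-in Shannon entropy estimator under a regularly varying occupancy model," arXiv:2607.27721.

[9] V. Totik, "Approximation by Bernstein polynomials," *Amer. J. Math.*, vol. 116, 1994.

[10] H.-B. Knoop and X.-L. Zhou, "The lower estimate for linear positive operators (II)," *Results Math.*, vol. 25, 1994.

[11] Z. Ditzian and K. G. Ivanov, "Strong converse inequalities," *J. Anal. Math.*, vol. 61, 1993.

[12] C. Sangüesa, "Lower estimates for centered Bernstein-type operators," *Constr. Approx.*, vol. 18, 2002.

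[13] J. A. Adell and D. Cárdenas-Morales, "Strong converse inequalities for Bernstein polynomials with explicit asymptotic constants," arXiv:2409.03382.

[14] Y. Kolomoitsev, "Approximation by Bernstein operators in discrete and integral $L_p$ metrics," arXiv:2612.20288.

[15] I. Gadjev, "Weighted approximation by Baskakov operators," *Math. Inequal. Appl.*, vol. 18, 2015.

[16] T. Konstantopoulos, L. Yuan, and M. A. Zazanis, "Polynomial approximations to continuous functions and stochastic compositions," arXiv:1601.04483.

[17] F. Cordero, S. Hummel, and E. Schertzer, "General selection models: Bernstein duality and minimal ancestral structures," arXiv:1903.06731.

[18] Z. Ditzian and V. Totik, *Moduli of Smoothness*. Springer, 1987.

[19] R. Păltănea, *Approximation Theory Using Positive Linear Operators*. Birkhäuser, 2004.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

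[21] D. H. Hyers, "On the stability of the linear functional equation," *Proc. Natl. Acad. Sci. USA*, vol. 27, 1941.

[22] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, vol. 19, 1991.

[23] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
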